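# The Minimax Budget for Continuing Successive Halving

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative Deepening Hyperband resumes a hyperparameter search whose budget proved too small. It saves at most a constant fraction of a restart, however little training was missing. We determine the worst-case budget needed to finish when at most $D$ training steps are missing, in the non-stochastic bandit model with checkpoints, real-valued losses and unknown convergence speed. For every vector $t$ of earlier training lengths, the deterministic optimum is exactly an explicit water-filling sum $\Psi(t,D)$.

After Successive Halving with $n$ arms, rate $\eta$ and minimum resource $r_0\ge D\ge n$, this optimum is $D\ln^2 n/(2\ln\eta)+O(D\ln n)$. A fresh problem of size $D$ costs only $D\ln n+O(D)$. In a corresponding parameter range, no deterministic first run of near-optimal cost avoids the second logarithm. For losses in $[0,1]$, small accuracy $\varepsilon$ and a slightly stricter notion of sufficient training, the optimum is $\Theta(\min\{\Psi(t,D),D\ln(1/\varepsilon)\})$.

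## 1. Introduction

Hyperparameter optimization (HPO) is expensive because a configuration must be trained before it can be judged. Successive Halving (SH) and Hyperband reduce this expense by stopping most configurations early (Jamieson & Talwalkar, 2016; Li et al., 2018). They succeed if their budget is large enough, but the required budget depends on learning curves that are unknown at the outset.

Brandt et al. (2023) therefore proposed Iterative Deepening Hyperband (ID-HB), which continues a finished run with a larger budget. Their Theorem 6.2 states the same sufficient budget as for a fresh run, and their Theorem 6.3 estimates the fraction saved by reuse. Neither depends on how close the earlier run came to success. If the best configuration was stopped a few epochs too early, the correction still costs a constant fraction of a new search.

How far can this be improved? We measure a continuation against the amount $D$ of training that is *missing*, and obtain four results. Losses are arbitrary real numbers unless stated otherwise.

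1. **An exact formula.** For every vector $t$ of earlier training lengths, the deterministic minimax budget is $\Psi(t,D)$. With error probability $\delta$, at least $(1-2\delta)\Psi(t,D)$ is needed (Theorem 6.1).
2. **Its value after SH and Hyperband.** For fixed $\eta$, resources from $1$ to $R$ and $D=\lfloor R^\theta\rfloor$ with fixed $0<\theta<1$, it is asymptotic to $D\ln D\,\log_\eta(R/D)$ (Theorem 6.2). This is polynomially less than one deepening step, but a logarithmic factor more than a fresh problem of size $D$.
3. **A lower bound for every deterministic first run.** Suppose the first run solves all problems of size $H$ with $cH\ln n$ steps, where $4\le c\le n$. For large $n$ and $2n\le D\le H/n$, continuing it costs $\Omega(D\ln^2n/\ln c)$ in the worst case. SH attains this bound (Theorem 6.3).
4. **The role of loss values.** For losses in $[0,1]$ and small $\varepsilon$, methods that only compare losses still need $\Psi(t,D)$. With a slightly stricter definition of missing training, using the loss values gives the optimal order $\min\{\Psi(t,D),D\ln(1/\varepsilon)\}$ (Theorem 6.4).

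## 2. Hyperparameter Optimization after an Earlier Run

We regard $n\ge2$ configurations as arms $i\in[n]$. The $r$-th pull of arm $i$ performs one training step and reveals a loss $\ell_{i,r}\in\mathbb R$. The number of pulls an arm has received is its *depth*. Training resumes from checkpoints, so each pull costs one unit. An *instance* specifies all losses in advance.

**Assumption 2.1.** Every limit $\nu_i=\lim_{r\to\infty}\ell_{i,r}$ exists and is finite.

Let $*$ be an arm with the smallest limit, and put
$$\Delta_i=\nu_i-\nu_*,\qquad \gamma(r)=\max_i\sup_{r'\ge r}|\ell_{i,r'}-\nu_i|.$$
Fix an accuracy $\varepsilon>0$ and a separation constant $C\ge2$. Arm $i$ is *good* if $\Delta_i\le\varepsilon$. The *demands* of the arms are
$$\tau_i=\min\{r\ge1: C\gamma(r)<\max(\Delta_i,\varepsilon)\}\quad(i\ne *),\qquad \tau_*=\max_{i\ne *}\tau_i .$$
For $C=2$, these are the quantities in Theorem 6.2 of Brandt et al. (2023), up to the strict inequality and with their $\epsilon$ equal to $2\varepsilon$. A finite horizon corresponds to curves that are eventually constant.

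An earlier run leaves a *state*, consisting of the depths $t_i\ge1$ and the *cache* $(\ell_{i,r})_{r\le t_i}$. We number the arms so that $t_1\ge\dots\ge t_n$. A newly sampled arm can be included by pulling it once. The *shortfall* is the vector with entries $\rho_i=(\tau_i-t_i)^+$. We measure its size by either
$$\|\rho\|_\Sigma=\sum_i\rho_i\qquad\text{or}\qquad\|\rho\|_w=\max_j\,j\rho_{(j)},$$
where $\rho_{(j)}$ is the $j$-th largest entry. The first counts missing pulls. The second has the form of the usual SH bound and is at most the first. Statements about $\|\cdot\|$ hold for either choice.

A *continuation* knows the state, $\varepsilon$, $C$ and an integer $D\ge0$, but not $\gamma$. It pulls arms adaptively and returns one of them.

- It is *$D$-correct with error $\delta$* if it returns a good arm with probability at least $1-\delta$ whenever $\|\rho\|\le D$.
- Its *cost* is the supremum, over these instances, of its expected number of additional pulls.
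- It is *comparison-based* if it uses observed losses only by comparing them with each other.

## 3. Hyperband

### 3.1. Successive Halving

Take integers $\eta\ge2$, $s\ge1$ and $r_0\ge1$, and put $r_k=r_0\eta^k$ and $R=r_s$. SH (Karnin et al., 2013) starts with $n=\eta^s$ arms. It trains the active arms to depth $r_k$ and promotes the best fraction $1/\eta$ to depth $r_{k+1}$. Thus exactly $R/r_k$ arms reach depth $r_k$.

### 3.2. Hyperband and Iterative Deepening

Hyperband runs one SH bracket for each $b=0,\dots,s$. Bracket $b$ starts $\lceil(s+1)\eta^{s-b}/(s-b+1)\rceil$ arms at depth $r_b$, and promotion counts are rounded down.

ID-HB raises $R$ to $\eta R$ and enlarges the existing brackets. Its discarding, preserving and efficient variants treat old promotions differently. All three are comparison-based. Each trains some arm to depth $\eta R$, and hence makes at least $(\eta-1)R$ additional pulls.

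## 4. Related Work

The closest work is that of Brandt et al. (2023) and its successor on incremental SH (Brandt et al., 2024). Both raise the maximum resource after the fact. ASHA (Li et al., 2020) and PASHA (Bohdal et al., 2023) let the search grow while it runs. Our question is how little any continuation can spend, given a bound on what is missing. This way of measuring an incremental algorithm is borrowed from bounded incremental computation (Ramalingam & Reps, 1996).

Without an earlier run, Jamieson and Talwalkar (2016) prove the sufficient budget of SH and a necessary budget for uniform allocation. They suggest that their SH bound may be minimax optimal up to logarithmic factors. Brandt et al. (2022) prove lower bounds for non-stochastic combinatorial bandits with prescribed limit values and convergence envelopes. In stochastic bandits, best arm identification with earlier samples is studied by Agrawal et al. (2023) and, for possibly biased samples, by Yang et al. (2025). There, the noise model supplies the convergence speed. We are not aware of an earlier minimax bound in terms of the shortfall when that speed is unknown.

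Three ingredients come from the literature. Our first algorithm is Successive Rejects (Audibert et al., 2010) with a schedule adapted to the inherited depths. The second advances one candidate at each scale, an idea from DIRECT (Jones et al., 1993) and SOO (Munos, 2011). The lower bounds alter one arm of a reference instance at a time, as Carpentier and Locatelli (2016) do in the stochastic setting.

## 5. Continuation Strategies

We describe two strategies, with pseudocode in Appendix A. Both use only the latest cached loss of each arm.

### 5.1. Water-Level Rejects (WLR)

For a nonempty set $A$ of arms, its *water level* $T(A)$ is the largest integer $T$ with
$$\big\|\big((T-t_i)^+\big)_{i\in A}\big\|\le D .$$
For $\|\cdot\|_\Sigma$, this is the level reached by pouring $D$ units over columns of heights $t_i$, rounded down. It always refers to the inherited depths.

WLR trains each arm of its active set $A$ to depth at least $T(A)$, rejects the arm with the largest latest loss, and repeats. Its budget is described by
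$$T_m=T([m])\ \ (m\ge2),\qquad T_1=T_2,\qquad h_m=(T_m-t_m)^+,\qquad \Psi(t,D)=\sum_{m=1}^n h_m .$$

Equal depths give $\Psi=\lfloor D/2\rfloor+\sum_{m=2}^n\lfloor D/m\rfloor$, which is $D\ln n+O(D)$ for $D\ge n$. Depths spaced at least $D$ apart give $\Psi=(n-1)D$.

### 5.2. Shell Search (ShS)

ShS calls an arm with the smallest latest loss the *leader*. It groups the arms into geometrically growing shells according to how far their latest loss exceeds the leader's. In each round it pulls the leader and a least-trained arm of every shell. After $2D+1$ rounds it returns one of the recorded leaders.

## 6. Theoretical Results

We first treat arbitrary depths, then those left by SH and Hyperband, then the choice of the first run, and finally bounded losses.

### 6.1. Arbitrary Earlier Runs

The following theorem is proved in Appendix B.2.

**Theorem 6.1 (Exact Budget for Continuation).** *Fix $t$, $D$ and $0\le\delta<1/2$.*

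*a) WLR is deterministic, comparison-based and $D$-correct without error. It makes at most $\Psi(t,D)$ pulls.*

*b) Every continuation that is $D$-correct with error $\delta$ costs at least $(1-2\delta)\Psi(t,D)$. For comparison-based continuations and $\varepsilon\le1/(3C+5)$, this remains true when losses are restricted to $[0,1]$.*

*c) Let $D\ge n$, fix any cache, and consider only the real-valued instances extending it. The lower bound $(1-2\delta)\Psi(t,D)$ still holds for $\|\cdot\|_w$. For $\|\cdot\|_\Sigma$, it holds with $D-n$ in place of $D$ inside $\Psi$.*

The deterministic minimax budget is therefore exactly $\Psi(t,D)$. A user with a budget $B$ need not know $D$. Running WLR with the largest $D$ satisfying $\Psi(t,D)\le B$ gives the best deterministic guarantee of this form.

Part c) also limits the value of the losses already observed. For $\|\cdot\|_w$ and $D\ge n$, all caches with the same depths have the same minimax budget.

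### 6.2. Successive Halving and Hyperband

We next evaluate $\Psi$ on the states that ID-HB inherits. The proof is in Appendix B.3.

**Theorem 6.2 (Budget after SH and Hyperband).** *Let $1\le D\le R$ and*
$$\phi(x)=\min\{x,\ \ln R-x,\ \ln D,\ \ln(R/D)\}.$$
*For the depths left by SH,*
$$\Psi(t,D)=\frac{D}{\ln\eta}\int_{\ln r_0}^{\ln R}\phi(x)\,dx+O(Ds\ln\eta).$$
*For the pooled arms of Hyperband, the same formula holds with error $O(Ds\ln(\eta s))$. The implied constants are absolute. The integral equals $\ln D\,\ln(R/D)$ if $r_0=1$, and $\frac12(s\ln\eta)^2$ if $\eta^s\le D\le r_0$.*

In the hard instances of Theorem 6.1 b), deeper arms have smaller cached losses throughout. SH and Hyperband can therefore produce these states. The second logarithm arises because the best arm may have been stopped at any of the depths $r_k$.

### 6.3. Other First Runs

One might hope to remove this logarithm by changing the first run. Call a first run *$(H,c)$-admissible* if it is deterministic, begins by pulling every arm once, makes at most $cH\ln n$ pulls, and returns a good arm whenever $\|(\tau_i-1)_i\|\le H$. For $H\ge n$ and large $n$, Theorem 6.1 shows that $c$ is essentially its overhead over the optimal first run. The next theorem is proved in Appendix B.4.

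**Theorem 6.3 (Trade-off between Starting and Continuing).** *Let $n$ exceed a sufficiently large absolute constant. Let $4\le c\le n$, and let $D,H$ be integers with $2n\le D\le H/n$. Losses are unrestricted.*

*a) Every $(H,c)$-admissible first run can produce a state from which every $D$-correct continuation with error at most $1/3$ costs $\Omega(D\ln^2n/\ln c)$.*

*b) SH with rate $\eta=\lfloor c/2\rfloor$ and the depths given in Appendix B.4 is $(H,c)$-admissible. WLR continues it with $O(D\ln^2n/\ln c)$ pulls.*

In this range, finishing at the fresh-start price $O(D\ln n)$ requires a first run that overspends by a factor $n^{\Omega(1)}$.

### 6.4. Bounded Losses

Against methods that use loss values, the preceding lower bounds employ exponentially spread losses. The final theorem, proved in Appendix B.5, determines what a bounded range changes.

**Theorem 6.4 (Budget for Bounded Losses).** *Use $\|\cdot\|_\Sigma$, restrict losses to $[0,1]$, and let $C>2$ and $\varepsilon\le(3C+2)^{-4}$. For every $t$ and $D\ge1$, the optimal cost of a $D$-correct continuation is*
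$$\Theta\big(\min\{\Psi(t,D),\ D\ln(1/\varepsilon)\}\big),$$
*with constants depending only on $C$. The upper bound is attained without error by WLR or ShS. The lower bound allows error $1/3$.*

The condition $C>2$ is necessary. For $C=2$, Appendix B.5 gives depths at which deterministic continuations need $(n-1)D$ pulls, even with losses in $[0,1]$ and constant $\varepsilon$.

## 7. Numerical Illustration

Take $R=16$ and $\eta=2$, an initial setting in the experiments of Brandt et al. (2023). With $r_0=1$, SH leaves one arm at depth 16, one at 8, two at 4, four at 2 and eight at 1. The table gives the exact contribution of each depth to $\Psi$ under $\|\cdot\|_\Sigma$. The deepest arm contributes zero.

| $D$ | depth 8 | depth 4 | depth 2 | depth 1 | $\Psi$ after SH | $\Psi$ for equal depths |
|---|---|---|---|---|---|---|
| 1 | 1 | 1 | 1 | 1 | 4 | 0 |
| 2 | 2 | 3 | 3 | 2 | 10 | 2 |
| 4 | 4 | 6 | 6 | 4 | 20 | 6 |
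| 8 | 8 | 10 | 11 | 10 | 39 | 16 |

For comparison, doubling every depth costs 48 pulls, even with perfect reuse and no new arms.

## 8. Conclusion and Future Work

We have determined the minimax budget for continuing an early-stopping search in terms of the training still missing. When little is missing, it is far below the cost of a deepening step. In the range of Theorem 6.3, it nevertheless exceeds the cost of an equally large fresh problem by a logarithmic factor, for every deterministic first run of near-optimal cost.

These are worst-case results for a given pool of configurations, and the upper bounds require checkpoints. They do not address how many new configurations should be sampled. The optimal budget for bounded losses at $C=2$ also remains open.

## A. Pseudo-Codes

Write $u_i$ for the current depth of arm $i$ and $x_i=\ell_{i,u_i}$ for its latest loss. Ties are broken by a fixed rule.

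**Algorithm 1: Water-Level Rejects (WLR)**

1. Set $A=[n]$.
2. While $|A|\ge2$:
   - Pull each $i\in A$ until $u_i\ge T(A)$.
   - Remove from $A$ an arm with largest $x_i$.
3. Return the remaining arm.

**Algorithm 2: Shell Search (ShS), for $C>2$**

1. Set $\lambda=C-1$ and $\sigma=(C-2)\varepsilon/C$.
2. Repeat $2D+1$ times:
   - Choose a leader $a\in\arg\min_i x_i$ and record $(a,u_a,x_a)$.
   - Form the shells $S_0=\{i:x_i-x_a<\sigma\}$ and $S_j=\{i:\lambda^{j-1}\sigma\le x_i-x_a<\lambda^j\sigma\}$ for $j\ge1$.
   - Select $a$ and an arm of smallest depth from each nonempty shell. Pull each selected arm once.
3. Let $\bar u$ be the median recorded depth. Among the records of depth at least $\bar u$, return the arm with the smallest recorded loss.

## B. Proofs

### B.1. Auxiliary Results

Throughout, $K=3C+2$. Both sizes are symmetric and monotone in the entries. A vector with $j$ entries equal to $h$ and all others zero has size $jh$. This gives two estimates.

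**(F1)** If $m$ is the $j$-th arm among those of depth $t_m$, then $h_m\le\lfloor D/j\rfloor$. For $m=1$, use $h_1\le h_2\le D$.

**(F2)** Let $m\ge2$, and let $g\ge1$ be an integer. If at most $j$ arms of $[m]$ have depth below $t_m+g$, then $h_m\ge\min\{\lfloor D/j\rfloor,g\}$.

**Lemma B.1.** *Let $k(r)$ be the maximum of $|\{i\in A:t_i<r\}|$ over sets $A$ with $|A|\ge2$ and $T(A)\ge r$, or zero if there is no such set. Then $\Psi=\sum_r k(r)$. In particular, deleting arms while leaving at least two cannot increase $\Psi$.*

*Proof.* Let $M_r=\{m:t_m<r\le T_m\}$, so that $\Psi=\sum_r|M_r|$. Fix $r$, and let $p$ be the number of arms of depth at least $r$. Since $T_m$ is non-increasing, $M_r=\{p+1,\dots,p+|M_r|\}$. If this set is nonempty, the choice $A=[\max\{p+|M_r|,2\}]$ gives $k(r)\ge|M_r|$.

Conversely, let $|A|\ge2$ and $T(A)\ge r$, and suppose $A$ has $k\ge1$ arms of depth below $r$. Then $p+k\ge|A|\ge2$. The arms $p+1,\dots,p+k$ are the $k$ deepest arms below $r$, so monotonicity gives $T_{p+k}\ge r$. Hence $|M_r|\ge k$. ∎

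**Lemma B.2.** *Let $\|\rho\|\le D$, $*\in A$ and $|A|\ge2$. Suppose every arm of $A$ has current depth at least $T(A)$, and $*$ has a largest latest loss in $A$. Then every arm of $A$ is good.*

*Proof.* Put $T=T(A)$. Each latest loss is within $\gamma(T)$ of its limit, so $\Delta_j\le2\gamma(T)$ for all $j\in A$.

If all $i\in A$ had $\tau_i>T$, then $\rho_i\ge(T+1-t_i)^+$ on $A$, contradicting the maximality of $T$. So some $i\in A$ has $\tau_i\le T$. Since $\tau_*$ is the largest demand, we may take $i\ne *$. Then
$$\Delta_i\le2\gamma(T)\le C\gamma(T)<\max(\Delta_i,\varepsilon).$$
The maximum must therefore be $\varepsilon$, and $2\gamma(T)<\varepsilon$. ∎

**Lemma B.3.** *Let a continuation err with probability at most $\delta$ on each of the instances $I_0$ and $I_b$, $b\in S$. Suppose $I_b$ differs from $I_0$ only in arm $b$ from pull $L_b>t_b$ on, and no arm is good in both. Then, on $I_0$, each $b\in S$ reaches depth $L_b$ with probability at least $1-2\delta$. The expected number of pulls on $I_0$ is at least $(1-2\delta)\sum_{b\in S}(L_b-t_b)$.*

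*Proof.* Run the continuation on $I_0$ and $I_b$ with the same random bits. If arm $b$ does not reach depth $L_b$, the runs coincide, and at least one of them fails. This has probability at most $2\delta$. Sum the resulting bounds over $b$. ∎

### B.2. Proof of Theorem 6.1

**Step 1: Part a).** If WLR never rejects $*$, it returns $*$. Otherwise, Lemma B.2 shows that all arms remaining after that rejection are good.

Water levels do not decrease as the active set shrinks. All new $r$-th pulls therefore take place in the first active set $A$ with $T(A)\ge r$, one for each $i\in A$ with $t_i<r$. There are at most $k(r)$ of them, so Lemma B.1 bounds the total by $\Psi$.

**Step 2: Part b) for real losses.** Put $v_i=\varepsilon K^i$. In $I_0$, arm $i$ has constant loss $v_i$. All demands equal 1, and only arm 1 is good. For each $b$ with $h_b>0$, define $I_b$ as follows.

- **Case $b\ge2$.** Arm $b$ has loss $0$ from pull $T_b$ on. Only $b$ is good. We have $\gamma(1)\le v_b$, and $\Delta_i=v_i>Cv_b$ for $i>b$.
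- **Case $b=1$.** Arm 1 has loss $2v_2$ from pull $T_1$ on. Only arm 2 is good. We have $\gamma(1)\le2v_2$, and $\Delta_i\ge(K-1)v_2>2Cv_2$ for $i>2$.

Let $\beta=\max\{b,2\}$. In both cases $\tau_i=1$ for $i>\beta$. Also $\gamma(T_\beta)=0$, so all demands are at most $T_\beta$. Hence $\|\rho\|\le D$ by the definition of $T_\beta$. Lemma B.3 with $L_b=T_b$ gives the lower bound.

**Step 3: Part b) for comparison-based continuations.** Applying a strictly increasing map to the losses of an instance does not change the behavior of such a continuation. We may use a different map for each instance.

- In $I_0$, send $v_1$ to $0$ and the other values into $[2\varepsilon,1]$.
- In $I_b$ with $b\ge2$, fix $0$, send $v_1,\dots,v_b$ into $[2\varepsilon,3\varepsilon]$, and send the rest into $[(3C+4)\varepsilon,1]$.
- In $I_1$, send $v_1,v_2,2v_2$ to $0,\varepsilon,3\varepsilon$, and send the rest into $[(3C+4)\varepsilon,1]$.

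The good arms are unchanged, and $I_0$ still has zero shortfall. In each transformed $I_b$, we have $\gamma(1)\le3\varepsilon$, $\gamma(T_\beta)=0$ and $\Delta_i\ge(3C+3)\varepsilon$ for $i>\beta$. Thus again $\|\rho\|\le D$. The continuation has the same errors and pull counts on the original and transformed instances, so the bound of Step 2 applies.

**Step 4: Part c).** For $\|\cdot\|_\Sigma$, compute all water levels in this step with $D-n$ in place of $D$. Let $M\ge\varepsilon$ bound the absolute values of the cached losses, and put $v_i=MK^i$.

In $I_0$, arm $i$ follows the cache and has loss $v_i$ from pull $t_i+1$ on. For $b$ with $h_b>0$, obtain $I_b$ by changing the loss of arm $b$ from pull $T_b$ on: to $-v_b$ if $b\ge2$, and to $2v_2$ if $b=1$. The good arms are the same as in Step 2. Every loss of arm $j$ is within $2v_j$ of its limit, except for arm 1 in $I_1$, where the bound is $3v_2$.

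Put $\beta=1$ for $I_0$ and $\beta=\max\{b,2\}$ for $I_b$. Let $i>\beta$. Beyond depth $t_i$, only arms $j<i$ can differ from their limits. Hence
$$C\gamma(t_i+1)\le3Cv_{i-1}<v_i-v_{i-1}\le\Delta_i,$$
so $\rho_i\le1$. In $I_0$, this also gives $\tau_1\le t_2+1\le t_1+1$, and therefore $\|\rho\|\le n\le D$.

In $I_b$ with $b\ge2$, only arms $j<b$ can differ from their limits at depths $T_b$ and beyond. Thus $C\gamma(T_b)\le2Cv_{b-1}<v_b<\Delta_i$ for all $i\ne b$. In $I_1$, we have $T_1>t_1$, so $\gamma(T_1)=0$. In both cases,
$$\rho_i\le(T_\beta-t_i)^+\quad(i\le\beta),\qquad \rho_i\le1\quad(i>\beta).$$

For $\|\cdot\|_\Sigma$, the size is at most $(D-n)+n=D$. For $\|\cdot\|_w$, all entries exceeding 1 belong to $[\beta]$. So $j\rho_{(j)}\le D$ if $\rho_{(j)}\ge2$, and $j\rho_{(j)}\le n\le D$ otherwise. Lemma B.3 finishes the proof. ∎

### B.3. Proof of Theorem 6.2

**Step 1: Counting arms.** Let $p_k$ be the number of arms of depth exactly $r_k$. Then
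$$R/(2r_k)\le p_k\le\Lambda R/r_k,$$
with $\Lambda=1$ for SH and $\Lambda=(s+1)^2$ for Hyperband. In the latter case, bracket 0 gives the lower bound, and each of the $s+1$ brackets stops at most $(s+1)\eta^{s-k}$ arms at depth $r_k$.

**Step 2: Bounding $h_m$.** Let $m$ be the $j$-th arm of depth $r_k$. Deeper arms have depth at least $2r_k$. By (F2), $h_m\ge\min\{\lfloor D/j\rfloor,r_k\}$ unless $m=1$.

If $k<s$, then $[m]$ contains $p_{k+1}$ arms of depth $r_{k+1}$. Since $D\le R$, this gives $h_m\le T_m\le r_{k+1}+D/p_{k+1}\le3\eta r_k$. If $k=s$, then $h_m\le D\le3\eta r_k$ as well. Put $f(p,g)=\sum_{j=1}^p\min\{\lfloor D/j\rfloor,g\}$. Together with (F1), we obtain
$$\sum_{k=0}^s f(p_k,r_k)-D\ \le\ \Psi\ \le\ \sum_{k=0}^s f(p_k,3\eta r_k).$$

**Step 3: Summation.** With $p'=\min(p,D)$ and $g'=\min(g,D)$, we have
$$f(p,g)=f(p',g')=D\big(\ln(p'g'/D)\big)^++O(D).$$
Indeed, the terms with $j\le D/g'$ sum to at most $D$. The remaining terms form a harmonic sum, and rounding them loses at most $p'\le D$.

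Replacing $(p_k,r_k)$ or $(p_k,3\eta r_k)$ by $(R/r_k,r_k)$ changes the logarithm by at most $\ln(6\eta\Lambda)$. With $x=\ln r_k$, it becomes
$$\min\{\ln R-x,\ln D\}+\min\{x,\ln D\}-\ln D=\phi(x)\ge0.$$
Thus $\Psi=D\sum_k\phi(\ln r_k)+O(Ds\ln(\eta\Lambda))$.

The function $\phi$ is 1-Lipschitz and vanishes at $\ln R$. The sum therefore differs from $(\ln\eta)^{-1}\int_{\ln r_0}^{\ln R}\phi$ by $O(s\ln\eta)$, which proves the formula.

For $r_0=1$, the graph of $\phi$ is a trapezoid of area $\ln D\,\ln(R/D)$. For $\eta^s\le D\le r_0$, we have $\phi(x)=\ln R-x$ on the whole interval, whose length is $s\ln\eta$. ∎

### B.4. Proof of Theorem 6.3

For a), it suffices to treat $\|\cdot\|_\Sigma$, because correctness for $\|\cdot\|_w$ is the stronger requirement in both stages.

**Step 1: Depths forced on the first run.** Use the instances from Step 2 of Appendix B.2, with all initial depths equal to 1 and $H$ in place of $D$. Apply Lemma B.3 with $\delta=0$. For every $m\ge2$, the run on $I_0$ takes arms $1,\dots,m$ to depth at least $1+\lfloor H/m\rfloor$. Its sorted final depths therefore satisfy
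$$t_m>H/m\quad(m\ge2),\qquad \sum_m t_m\le cH\ln n .$$
Being deterministic, it produces the same state on every instance extending this cache. By Theorem 6.1 c), the continuation costs at least $\Psi(t,D')/3$, where $D'=D-n\ge D/2\ge n$.

**Step 2: Finding separated blocks.** The *mass* of a set of indices is the sum of their reciprocals. The indices with $t_m>8cH/m$ have mass at most $\frac18\ln n$. For large $n$, the integers in $[\sqrt n,n/4]$ have mass at least $\frac38\ln n$. Hence
$$Q=\{m\in[\sqrt n,n/4]:t_m\le8cH/m\}$$
has mass at least $\frac14\ln n$.

Let $m_1=\min Q$, and let $m_{k+1}$ be the least element of $Q$ that is at least $32c\,m_k$. Suppose this yields $L$ indices. The intervals $[m_k,32c\,m_k)$ cover $Q$, and each has mass at most $1+\ln(32c)\le5\ln c$. Thus $L\ge\ln n/(20\ln c)$.

The blocks $G_k=\{m_k+1,\dots,2m_k\}$ are disjoint. Depths in $G_k$ exceed $H/(2m_k)$, whereas depths in later blocks are at most $8cH/m_{k+1}\le H/(4m_k)$. Arms of different blocks therefore differ in depth by more than $H/(4m_k)\ge H/n\ge D'$.

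**Step 3: Adding the blocks.** Delete all arms outside the blocks. By Lemma B.1, this cannot increase $\Psi(t,D')$. For $j\ge2$, (F2) shows that the $j$-th arm of a block now contributes at least $\lfloor D'/j\rfloor$. This is at least $D/(4j)$, since $j\le n\le D'$. Consequently,
$$\Psi(t,D')\ge\frac{\ln n}{20\ln c}\cdot\frac D4\Big(\frac12\ln n-1\Big),$$
which proves a).

**Step 4: Part b).** Put $\eta=\lfloor c/2\rfloor$, $s=\lceil\log_\eta n\rceil$ and $n_k=\lceil n/\eta^k\rceil$. Pull every arm once. In round $k=0,\dots,s-1$, train the $n_k$ active arms to depth
$$d_k=1+\lfloor H/(n_{k+1}+1)\rfloor$$
and keep the best $n_{k+1}$.

If $*$ is discarded in round $k$, then it and the kept arms form a set with water level $d_k$, computed from initial depths 1 and size bound $H$. By Lemma B.2, all kept arms are good. Since $n_k\le\eta n_{k+1}$ and $n\le H$, the number of pulls is at most
$$n+s\eta H\le\tfrac c2H(\log_2n+2)\le cH\ln n$$
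for large $n$. So the run is admissible.

Its final depths take at most $s$ values, and (F1) gives $\Psi(t,D)\le sD(1+\ln n)$. Finally, $c\le3\eta\le\eta^3$ and $c\le n$ imply $s\le4\ln n/\ln c$. ∎

### B.5. Proof of Theorem 6.4

WLR gives the upper bound $\Psi$. ShS makes at most $(2D+1)(3+\log_\lambda(1/\sigma))=O(D\ln(1/\varepsilon))$ pulls. We prove its correctness in Steps 1 and 2, and the lower bound in Steps 3 and 4.

**Step 1: Clean rounds.** ShS is invariant under a common shift of all losses, so assume $\nu_*=0$. Put $\bar\varepsilon=\max\{\varepsilon,\min_{i\ne*}\Delta_i\}$. Every arm with $\Delta_i<\bar\varepsilon$ is good. For all arms, including $*$,
$$u\ge\tau_i\iff C\gamma(u)<\max(\Delta_i,\bar\varepsilon).\tag{1}$$

Call a round *clean* if every selected arm has $u_i\ge\tau_i$ before it is pulled. Any other round decreases $\sum_i(\tau_i-u_i)^+$ by at least one. So at least $D+1$ rounds are clean. We claim that the leader $a$ of a clean round satisfies
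$$x_a<\bar\varepsilon/C\qquad\text{and}\qquad u_a\ge\tau_*.\tag{2}$$

Suppose $x_a\ge\bar\varepsilon/C$. Let $i$ be the selected arm of smallest depth in the shell containing $*$, and put $g=\gamma(u_i)$. Then $x_a\le x_*\le\gamma(u_*)\le g$.

- If that shell is $S_0$, then $x_i<x_a+\sigma\le\lambda x_a\le\lambda g$.
- Otherwise, $x_i<x_a+\lambda(x_*-x_a)\le\lambda g$.

In both cases $\Delta_i\le x_i+g<Cg$. Also $\bar\varepsilon\le Cx_a\le Cg$. By (1), $u_i<\tau_i$, which is impossible in a clean round. This proves the first half of (2).

Applying (1) to the leader now gives
$$\Delta_a\le x_a+\gamma(u_a)<\frac{\bar\varepsilon+\max(\Delta_a,\bar\varepsilon)}{C}\le\max(\Delta_a,\bar\varepsilon).$$
Hence $\Delta_a<\bar\varepsilon$, and (1) yields $u_a\ge\tau_*$.

**Step 2: The output.** At least $D+1$ of the $2D+1$ records satisfy (2), so $\bar u\ge\tau_*$. At least $D+1$ records have depth at least $\bar u$, so one of these comes from a clean round. The returned record thus has loss below $\bar\varepsilon/C$ and depth at least $\tau_*$. Its arm has gap below $2\bar\varepsilon/C<\bar\varepsilon$ and is good.

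**Step 3: Grouping the arms.** Assume $\Psi>0$, since otherwise there is nothing to prove. Set aside every arm $m\ge2$ with $h_m=0$. Renumber the others and recompute their water levels. This does not decrease $h_m$ for any remaining $m\ge2$. Hence all these $h_m$ are positive, and $\sum_{m\ge2}h_m\ge\Psi/2$, where $\Psi$ keeps its original value.

For $1\le a<b$, let $W(a,b)=\sum_{a<m\le b}(T_b+1-t_m)^+$. We claim that
$$W(a,b)\le D/2\quad\Longrightarrow\quad\sum_{a<m\le b}h_m\le2W(a,b).\tag{3}$$
The function $F(T)=\sum_{i\le a}(T-t_i)^+$ is convex and non-decreasing, and it vanishes at $t_a$. Maximality of $T_b$ gives $F(T_b+1)>D-W(a,b)\ge D/2$. By convexity, $F(2(T_b+1)-t_a)>D$. For $a<m\le b$, it follows that
$$T_m<2(T_b+1)-t_a\le2(T_b+1)-t_m.$$
Thus $h_m<2(T_b+1-t_m)$, which proves (3).

Partition the arms after arm 1 into consecutive groups $(a,b]$, ending each at the first $b$ with $W(a,b)>D/2$. The last group may be incomplete. In a complete group, applying (3) to all but its last arm gives $\sum h_m\le D+h_b\le2D<4W(a,b)$. In an incomplete group, (3) applies directly. So every group has $W\ge\frac14\sum h_m$.

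Let $q=\lfloor\frac12\log_K(1/\varepsilon)\rfloor-1$. Since $\varepsilon\le K^{-4}$, we have $q\ge\frac16\log_K(1/\varepsilon)$. Retain the first $q$ groups, or all groups if there are at most $q$. Their values $W$ sum to at least $\min\{\Psi/8,\ qD/2\}$.

**Step 4: The instances.** In each retained group $(a,b]$, form two classes, in this order:

- the arms with $t_m=T_b$, which receive the target $L_m=T_b+1$;
- the arms with $t_m<T_b$, which receive the target $L_m=T_b$.

Over these two classes, $\sum(L_m-t_m)\ge W(a,b)/2$. If $e$ is the last arm of a nonempty class, its target is at most $T_e$. For the first class this follows from $h_e\ge1$, and for the second from $e=b$.

In $I_0$, all losses are constant. Arm 1 has loss $\varepsilon K$, and the $k$-th nonempty class has loss $\varepsilon K^{k+1}$. All other arms, including those set aside, have loss $\varepsilon K^{2q+2}\le1$. Only arm 1 is good.

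For an arm $m$ in a class ending at $e$, obtain $I_m$ by changing its loss to $0$ from pull $L_m$ on. Then only $m$ is good. Arms with a larger initial loss than $m$ have demand 1. All other arms belong to $[e]$ and have demand at most $L_m\le T_e$. Hence $\|\rho\|_\Sigma\le D$. Lemma B.3 with $\delta=1/3$ gives a cost of at least
$$\tfrac16\min\{\Psi/8,\ qD/2\}.\qquad∎$$

**Necessity of $C>2$.** Let $C=2$, $\varepsilon<1/5$ and $t_m=(n-m+1)nD$. In $I_0$, use constant losses $v_1=1/5$ and $2/5<v_2<\dots<v_n<1/2$. Only arm 1 is good.

For $b\ge2$, define $I_b$ by dropping arm $b$ to loss $0$ from pull $t_b+D$ on, and raising the loss of every arm $j>b$ by $v_b$ from pull $t_b$ on. All losses lie in $[0,1]$, and only $b$ is good. Since $\gamma(1)=v_b$ and $\Delta_j=v_j+v_b>2v_b$, every $j>b$ has demand 1. All demands are at most $t_b+D\le t_{b-1}$, so $\|\rho\|_\Sigma\le D$.

A deterministic continuation making fewer than $(n-1)D$ pulls on $I_0$ leaves some arm $b\ge2$ below depth $t_b+D$. It also takes no arm $j>b$ to depth $t_b$, which would need at least $nD$ pulls. It therefore returns the same arm on $I_0$ and $I_b$, and errs on one of them. ∎
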